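# ON THE MINIMAX RATES OF SEGMENTED REGRESSION FROM REPEATED MEASUREMENTS WITH UNKNOWN SUPER SMOOTH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a conditional mean can be estimated when the regressor is seen only through two noisy measurements, whose errors are i.i.d., super smooth of order at least one, and otherwise unknown. We construct an estimator and a confidence set that need no bandwidth. For any family of regression functions with a common linear growth bound, and any regressor with all moments finite, the set cannot be improved under least favorable error and response distributions, up to an arbitrarily small power of $n$ in the sample size. We then find the minimax rates for continuous segmented regression with unknown knots, over contamination neighborhoods of a log-concave design. Suppose the error characteristic function decays like that of $N(0,\sigma^2)$. With one knot and a normal design of variance $\sigma_X^2$, the rate is $n^{-\gamma+o(1)}$, where $\tan(\pi\gamma)-\pi\gamma=\pi\sigma_X^2/\sigma^2$. With two or more knots and unequal outer slopes, the logarithm of the rate is of exact order $-(\log n)^{3/4}$, even if the errors are known to be normal.

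## 1. Introduction

This paper studies optimal convergence rates for nonlinear errors-in-variables regression with repeated measurements. Li and Vuong (1998, hereafter LV) used Kotlarski's (1967) identity to estimate the distribution of a latent regressor without knowing the error distribution. Li (2002) and Li and Hsiao (2004) plugged this estimator into regression criteria and proved consistency. Kurisu and Otsu (2022, hereafter KO) obtained uniform rates for the LV estimator under weak moment conditions, largely to serve such second steps. They listed the convergence rates of the regression estimators as an open question. Behind it lies a more basic one: what rate can any estimator achieve?

Existing results give upper bounds. Root-$n$ estimation is possible for polynomials (Hausman *et al.*, 1991), and more generally under smoothness conditions (Schennach, 2004). For a known error distribution, Taupin (2001) and Butucea and Taupin (2008) also treat non-smooth regression functions. For piecewise smooth functions and normal errors, the latter paper obtains bounds of order $\exp\{-c(\log n)^{r/2}\}$ with $r<1$. The leading non-smooth example is segmented regression, which is used to estimate exposure thresholds (Küchenhoff and Carroll, 1997). We are not aware of a matching pair of upper and lower bounds for it.

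We make two contributions. Both concern super smooth errors and the model that restricts only the conditional mean of the response.

First, we give one procedure for all regression families of at most linear growth, parametric or not. It requires no condition on the characteristic function of the regressor. We show that it is nearly optimal at each regression function and each design with all moments finite, when the error and response distributions are least favorable.

Second, we compute the minimax rates for segmented regression near a log-concave design, for errors of order greater than one. For one knot we obtain the exact leading term of the logarithm of the rate. Under normal-type errors, the rate is nearly root-$n$ for a Laplace design, a smaller explicit power of $n$ for a normal design, and slower than every power for a uniform design. With a second knot and unequal outer slopes, the rate for the full parameter is slower than every power for all log-concave designs. All these rates are faster than the bounds quoted above. The main tool is a sharp description of how much a signal on a half-line can be concealed by changes on the opposite half-line (Lemma 1).

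Section 2 presents the procedure and the theorems. Section 2.1 contains remarks, and Section 2.2 states the half-line lemma. Section 3 discusses what remains open. All proofs are in the Appendix.

## 2. Main result

We observe an i.i.d. sample $\{Z_j,Y_{j,1},Y_{j,2}\}_{j=1}^n$ from

$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2,\qquad E[Z|X]=g_{\theta_0}(X).\tag{1}$$

Here $\{g_\theta:\theta\in\Theta\}$ is a given family of measurable functions. The distribution $F_X$ of $X$ is unknown, as is that of the errors. We write $\varphi_\Delta(t)=\int e^{\mathrm itx}d\Delta(x)$ for the Fourier transform of a signed measure or function $\Delta$, and $\varphi_X,\varphi_\epsilon$ for characteristic functions.

**Assumption M.** *The errors $\epsilon_1,\epsilon_2$ are i.i.d. with mean zero and are independent of $(X,Z)$. Moreover $E[Y_1^2]+E[Z^2]\le M$, and $|g_\theta(x)|\le C_g(1+|x|)$ for all $\theta$ and $x$.*

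**Assumption SS.** *For constants $\rho\ge1$, $\mu>0$ and $\beta_\epsilon\in\mathbb R$,*

$$M^{-1}\le|\varphi_\epsilon(u)|(1+|u|)^{-\beta_\epsilon}\exp(|u|^\rho/\mu)\le M\quad\text{for all }u.$$

Let $\mathcal P$ be the set of distributions satisfying (1) and these assumptions, with the constants fixed. The procedure does not use the constants. We call the errors *normal-type* if $(\rho,\mu,\beta_\epsilon)=(2,2/\sigma^2,0)$, as for $N(0,\sigma^2)$.

We first estimate $\Phi(t)=\varphi_\epsilon(t/2)^2$, the characteristic function of the average error. Let $\psi(u_1,u_2)=E[e^{\mathrm i(u_1Y_1+u_2Y_2)}]$, and let $\hat\psi$ be its sample version. The LV estimator

$$\hat\varphi_X(h)=\exp\int_0^h\frac{\partial\hat\psi(0,v)/\partial u_1}{\hat\psi(0,v)}dv$$

is set to one when undefined, and is needed only near the origin. Put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$. For $u>0$, let $k=\lceil u\log n\rceil$ and $h=u/k$, and define

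$$\hat\Phi(2u)=|\hat\psi(u,-u)|\prod_{m=0}^{k-1}\left(\frac{\operatorname{sgn}\hat\psi((m+1)h,-mh)}{\operatorname{sgn}\hat\varphi_X(h)}\right)^2.\tag{2}$$

Set $\hat\Phi(0)=1$ and $\hat\Phi(-t)=\overline{\hat\Phi(t)}$.

Next we fit $\theta$ and the distribution of $X$ jointly. Let

$$\hat B(t)=\frac1n\sum_{j=1}^n\binom{1}{Z_j}e^{\mathrm it(Y_{j,1}+Y_{j,2})/2},\qquad B_{\theta,F}(t)=\int\binom1{g_\theta(x)}e^{\mathrm itx}dF(x),$$

and let $\|B\|^2=\int|B(t)|^2(1+t^2)^{-2}dt$. With $\mathcal M_n$ the set of probability measures whose second moment is at most $\log n$, define

$$Q_n(\theta)=\inf_{F\in\mathcal M_n}\|\hat B-\hat\Phi B_{\theta,F}\|,\qquad \hat C_n=\{\theta:Q_n(\theta)<n^{-1/2}(\log n)^2\}.$$

The estimator $\hat\theta$ is any measurable choice with $Q_n(\hat\theta)\le\inf_\Theta Q_n+1/n$.

To describe its accuracy, put

$$a=\frac{2^{1-\rho}}\mu,\qquad T_n=\Big(\frac{\log n}{2a}\Big)^{1/\rho},\qquad \|\Delta\|_{j,b}^2=\sum_{m=0}^j\int|\varphi_\Delta^{(m)}(t)|^2e^{-2b|t|^\rho}dt.$$

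Let $\Theta_n=\Theta_n(\theta_0,F_X)$ be the nonrandom set of those $\theta$ for which some $F\in\mathcal M_n$ satisfies

$$\|F-F_X\|_{0,a}+\|g_\theta F-g_{\theta_0}F_X\|_{0,a}\le n^{-1/2}(\log n)^{5+2|\beta_\epsilon|}.\tag{3}$$

**Theorem 1.** *[Any regression family: upper bound] Uniformly over $\mathcal P$, with probability approaching one,*

$$\{\theta_0,\hat\theta\}\subset\hat C_n\subset\Theta_n.$$

Our lower bounds use a submodel in which the error distribution is known. Fix $\nu\in(0,1)$, which may be arbitrarily small. Fix also a mean zero distribution $G_0$ that satisfies Assumption SS and has all moments finite, such as $N(0,\sigma^2)$ in the normal-type case. Let

$$G=(1-\nu)G_0+\nu\,G_0*\pi_0,\qquad \pi_0(x)=\frac{2}{\pi(1+x^2)^2}.$$

Appendix C specifies a distribution of $Z$ given $X=x$ with mean $g_\theta(x)$ and second moment at most $C(1+x^2)$. Let $P_{\theta,F}$ be the distribution with this response, $X\sim F$ and errors from $G$. All designs used in the lower bounds have uniformly bounded second moments, and we take $M$ large enough that the corresponding $P_{\theta,F}$ belong to $\mathcal P$.

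**Theorem 2.** *[Any regression family: optimality] Fix $\theta_0\in\Theta$, $\eta\in(0,1)$, and $F_X$ with all moments finite. Let $\tilde C_N$ be any confidence set based on $N=\lceil n^{1-\eta}\rceil$ observations. Suppose its asymptotic coverage is at least $1-\alpha$ uniformly over $\{P_{\theta,F}:\theta\in\Theta,\ \int x^2dF\le E[X^2]+1\}$. Then*

$$\liminf_{n\to\infty}\inf_{\theta\in\Theta_n}P_{\theta_0,F_X}(\theta\in\tilde C_N)\ge1-\alpha.$$

Thus $\hat C_n$ excludes everything outside $\Theta_n$, whatever the error and response distributions. In the submodel, no valid procedure with slightly fewer observations can reliably exclude any point inside $\Theta_n$.

We now compute the rates for segmented regression.

**Assumption SR.** *(i) $\rho>1$, and $f_*$ is a log-concave probability density. (ii) For a given $J\ge1$,*

$$g_\theta(x)=\beta_0+\beta_1x+\sum_{j=1}^Jd_j(x-\tau_j)_+,\qquad\theta=(\beta_0,\beta_1,d_1,\dots,d_J,\tau_1,\dots,\tau_J).$$

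*(iii) $\Theta$ is compact. At each of its points, the knots $\tau_1<\dots<\tau_J$ lie in the interior of the support of $f_*$, all $d_j\ne0$, and $\sum_jd_j\neq0$.*

Fix an interior point $\theta_*$ of $\Theta$, with knots $\tau_j^*$, and let

$$\mathcal P_n=\{P\in\mathcal P:\ F_X(dx)\ge(1-\nu)f_*(x)dx,\ |\theta_0-\theta_*|\le1/\log n\}.$$

The design is thus $f_*$ with a fraction $\nu$ of contamination. Let $\ell^-_\theta$ and $\ell^+_\theta$ be the first and last linear pieces of $g_\theta$. The distance between two lines is the Euclidean distance between their coefficients. Define

$$H_n(\lambda)=\frac1\pi\int\frac{\lambda\,(\frac12\log n-a|t|^\rho)_+}{\lambda^2+t^2}dt,\qquad U_n(x)=\inf_{\lambda>0}\{\lambda x+H_n(\lambda)\},$$

$$R_n=\sup_{x>0}\{U_n(x)+\log f_*(\tau_J^*+x)\}.$$

**Theorem 3.** *[Outer segments] Suppose that Assumption SR holds, and that either $J=1$ or the support of $f_*$ is unbounded above. Then, for every $\eta>0$,*

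$$\sup_{P\in\mathcal P_n}P\big(|\ell^+_{\hat\theta}-\ell^+_{\theta_0}|>e^{-(1-\eta)R_n}\big)\to0,$$

$$\liminf_{n\to\infty}\inf_{\tilde\ell}\sup_{P\in\mathcal P_n}P\big(|\tilde\ell-\ell^+_{\theta_0}|>e^{-(1+\eta)R_n}\big)\ge\tfrac12,$$

*where the infimum is over all estimators. The lower bound holds even if the error distribution is known to be $G$.*

The mirror image of this statement holds for $\ell^-$. For $J=1$, the parameter and the pair of lines are Lipschitz functions of each other. The minimax rate for $\theta_0$ is then the slower of the two rates.

**Corollary 1.** *[One knot] Suppose that Assumption SR holds with $J=1$ and that the errors are normal-type. In the sense of Theorem 3, the minimax rate for $\theta_0$ over $\mathcal P_n$ is attained by $\hat\theta$ and is as follows.*

*(i) If $f_*$ is normal with variance $\sigma_X^2$, it is $n^{-\gamma+o(1)}$, where $\gamma\in(0,1/2)$ is the unique solution of*

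$$\tan(\pi\gamma)-\pi\gamma=\pi\sigma_X^2/\sigma^2.$$

*(ii) If $f_*$ is uniform and $L$ is the distance from the knot to the nearer endpoint of its support, it is*

$$\exp\Big\{-(1+o(1))\Big(\frac{8\sqrt2\,L}{3\pi\sigma}\Big)^{1/2}(\log n)^{3/4}\Big\}.$$

*(iii) If $f_*$ is Laplace or logistic, it is $n^{-1/2+o(1)}$.*

For example, $\sigma_X=\sigma$ gives $\gamma\approx0.430$. Once there is a bounded segment, the design no longer affects the order of the exponent.

**Theorem 4.** *[Two or more knots] Suppose that Assumption SR holds with $J\ge2$, and let $S_n=(\log n)^{(\rho+1)/(2\rho)}$. There are constants $0<c<C<\infty$ such that*

$$\sup_{P\in\mathcal P_n}P\big(|\hat\theta-\theta_0|>e^{-cS_n}\big)\to0,\qquad\liminf_{n\to\infty}\inf_{\tilde\theta}\sup_{P\in\mathcal P_n}P\big(|\tilde\theta-\theta_0|>e^{-CS_n}\big)\ge\tfrac12.$$

*The lower bound holds even if the error distribution is known to be $G$. In the normal-type case, $S_n=(\log n)^{3/4}$, and the lower bound also holds if the errors are known to be exactly $N(0,\sigma^2)$.*

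### 2.1. Remarks on Theorems 1–4

**Remark 1** (Comparison with Butucea and Taupin, 2008). Their Examples 5–7 remove known singular points with compactly supported weights. For $\rho\geq1$ this gives bounds of order $\exp\{-c(\log n)^{r/\rho}\}$ with $r<1$. Under Assumption SR, our exponents are at least of order $(\log n)^{(\rho+1)/(2\rho)}$. This exceeds even $(\log n)^{1/\rho}$, although the knots and the error distribution are unknown. The gain comes from weights that are bounded on one side of a knot and extremely large on the other. These weights appear only in the proofs.

**Remark 2** (Comparison with LV and KO). Their rates require a lower bound on $|\varphi_X|$ at high frequencies. In (2), $\varphi_X$ enters only on $[0,1/\log n]$, so it may have zeros and $X$ need not have a density. Also, we never divide by $\hat\Phi$, which is why no bandwidth is needed. For fixed $\theta$, the minimization over $F$ is convex. The upper bounds in Theorems 3 and 4 are proved for all points of $\Theta_n$, so they also bound the size of $\hat C_n$.

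**Remark 3** (Scope of the lower bounds). Model (1) restricts only the conditional mean of $Z$. Further restrictions, such as the independent regression error of Butucea and Taupin (2008), leave our upper bounds valid but may permit faster rates. The lower bound of Theorem 3 uses $G$, which is within total variation distance $\nu$ of $G_0$ but has polynomial tails. We do not claim that the exponents in Corollary 1(i)–(ii) are optimal when the errors are known to be exactly normal.

**Remark 4** (Related ideas). Minimum distance fitting of characteristic functions for repeated measurements is due to Neumann (2007). Evdokimov (2010) identifies the error distribution from $\psi$ near the anti-diagonal, and the phase recursion in (2) resembles that of Knox and Thompson (1974). Kato, Sasaki and Ura (2021) obtain confidence bands for the latent density by inverting moment restrictions. Theorem 2 follows the modulus of continuity approach of Donoho and Liu (1991), in the local form used for confidence sets by Cai, Low and Xia (2013).

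### 2.2. A half-line lemma

Write $\|\cdot\|_2$ for the $L^2$ norm. In the next lemma $n$ may be any large real number.

**Lemma 1.** *Let $\rho>1$.*

*(i) There is a continuous integrable function $W_n\ge0$ with $W_n\le1$ on $(-\infty,0]$ and*

$$|\varphi_{W_n}(t)|\le C\sqrt n\,e^{-a|t|^\rho}\,\mathbb I\{|t|\le T_n\}.$$

*For each fixed $x_0>0$ it satisfies*

$$\log\int_0^{\min\{x,\log n\}}W_n(y)p(y)^2dy\ge(1-o(1))U_n(x),$$

*uniformly over $x\ge x_0$ and over $p(y)=p_0+p_1y$ with $p_0^2+p_1^2=1$.*

*(ii) Every real $s\in L^2(0,\infty)$ has a real extension $r\in L^2(\mathbb R)$ such that*

$$\|r\|_2+\sqrt n\,\|r\|_{0,a}\le C\sqrt{\log n}\,\|se^{U_n}\|_2.$$

**Remark 5.** Part (i) supplies a weight that detects a signal of size about $e^{-U_n(x)}$ on $[0,x]$, whatever happens on the negative half-line. Part (ii) shows that a smaller signal can be concealed by a small change on the negative half-line. The proof, in Appendix D, uses outer functions and the Wiener–Hopf projection of prediction theory (Dym and McKean, 1976), together with the tilting argument of large deviation theory (Dembo and Zeitouni, 1998). Polyanskiy, Suresh and Wu (2017) use complex analysis to evaluate moduli of continuity in other mixture problems.

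## 3. Concluding remarks

Under Assumptions M and SS, the best attainable accuracy in (1) is governed by the deterministic set $\Theta_n$, in the sense of Theorems 1 and 2. For segmented regression we have turned this description into explicit minimax rates. Three questions remain.

- **(i):** We have not found the constant in Theorem 4, nor the exact exponent for one knot when the errors are known to be normal.
- **(ii):** Ordinary smooth errors and $\rho<1$ are not covered. Our justification for using the average measurement relies on the convexity of $|t|^\rho$.
- **(iii):** Our lower bounds apply to every estimator, including plug-in estimators of the kind proposed by Li (2002). We do not derive the rates of those particular estimators, or any limiting distribution.

## Appendix A. Proof of Theorems 1 and 2

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $P$. A function is *band-limited* if its distributional Fourier transform has compact support. Fix an even band-limited Schwartz function $K_0$ with $0\le K_0\le K_0(0)=1$. For $r\in\mathbb R$, put

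$$\omega_r=(1+|\cdot|)^r*K_0.$$

Then $\omega_r$ is band-limited and $\omega_r(x)\asymp(1+|x|)^r$.

For $\theta\in\Theta_n$, take $F$ as in (3) and write $\Delta_0=F-F_X$ and $\Delta_1=g_\theta F-g_{\theta_0}F_X$. Then

$$\|\Delta_i\|_{0,a}\le n^{-1/2+o(1)},\qquad\sup_t|\varphi_{\Delta_i}(t)|\le C\sqrt{\log n},\qquad i=0,1.\tag{4}$$

### A.1. Proof of Theorem 1

We have $E[\hat B]=\Phi B_{\theta_0,F_X}$ and $E\|\hat B-E\hat B\|^2\le C/n$. Also $|B_{\theta,F}|\le C\sqrt{\log n}$ for $F\in\mathcal M_n$. By Lemma 2,

$$\sup_{\theta\in\Theta,\,F\in\mathcal M_n}\Big|\|\hat B-\hat\Phi B_{\theta,F}\|-\|\Phi(B_{\theta,F}-B_{\theta_0,F_X})\|\Big|=O_p(n^{-1/2}(\log n)^{3/2})$$

uniformly over $\mathcal P$. Since $F_X\in\mathcal M_n$ for large $n$, both $\theta_0$ and $\hat\theta$ lie in $\hat C_n$ with probability approaching one. Likewise, with probability approaching one, every $\theta\in\hat C_n$ has an $F\in\mathcal M_n$ with

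$$\|\Phi(B_{\theta,F}-B_{\theta_0,F_X})\|\le2n^{-1/2}(\log n)^2.$$

For $|t|\le2T_n$, Assumption SS gives $e^{-a|t|^\rho}\le C(\log n)^{2+2|\beta_\epsilon|}|\Phi(t)|/(1+t^2)$. The range $|t|>2T_n$ contributes $O(n^{-2}\log n)$ to the squared norms in (3). Hence (3) holds for large $n$. □

### A.2. Proof of Theorem 2

Let $b=(1-\eta/5)a$ and $b<b'<a$. Splitting the integral at $|t|=T_n$ and using (4) gives $\|\Delta_i\|_{0,b}\le n^{-1/2+\eta/10+o(1)}$, uniformly over $\Theta_n$.

Fix an integer $k\ge200/\eta$, and set

$$K=1-(1-K_0)^k,\qquad K_n(x)=K(n^{-\eta/100}x).$$

The function $K$ is Schwartz and band-limited, takes values in $[0,1]$, and satisfies $1-K(x)\le C|x|^k$. Hence $\int(1-K_n)dF_X=O(n^{-2})$ and $K_n(x)\le Cn^{14\eta/100}(1+|x|)^{-14}$. By Lemma 3,

$$\|K_n\Delta_i\|_{13,b'}\le n^{-1/2+\eta/4}$$

for large $n$. The Sobolev inequality at $t=0$ shows that $\int K_nd\Delta_0$ and $\int x^2K_nd\Delta_0$ are also $O(n^{-1/2+\eta/4})$.

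Let $F^\theta$ and $F^0$ be the probability measures proportional to $K_nF$ and $K_nF_X$. Their second moments tend to $E[X^2]$. The norms $\|K_nF_X\|_{13,b'}$ and $\|K_ng_{\theta_0}F_X\|_{13,b'}$ are bounded, so the normalization preserves the order of the last display. Lemma 4 gives

$$\chi^2(P_{\theta,F^\theta},P_{\theta_0,F^0})\le Cn^{-1+\eta/2}=o(1/N).$$

The total variation distance between $F^0$ and $F_X$ is $O(n^{-2})$. Therefore the total variation distance between the $N$-fold products of $P_{\theta,F^\theta}$ and $P_{\theta_0,F_X}$ tends to zero, uniformly over $\Theta_n$. Under $P_{\theta,F^\theta}$, the set $\tilde C_N$ contains $\theta$ with probability at least $1-\alpha-o(1)$, and the result follows. □

## Appendix B. Proofs for segmented regression

### B.1. Preliminaries

*Consistency.* We claim that $\sup_{P\in\mathcal P_n}\sup_{\theta\in\Theta_n}|\theta-\theta_*|\to0$. Take any sequence of $(P,\theta,F)$. Along a subsequence, $\theta\to\bar\theta$, $F_X\to\bar F_X$ weakly, and $F\to\bar F$ vaguely.

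By (4), $\int v\,d\Delta_i\to0$ for every band-limited Schwartz function $v$. Such functions are dense in the Schwartz space, so $\bar F=\bar F_X$ and $g_{\bar\theta}\bar F_X=g_{\theta_*}\bar F_X$. Since $\bar F_X\ge(1-\nu)f_*$, the two regression functions agree on an open interval containing all their knots. Thus $\bar\theta=\theta_*$.

*Stability of $R_n$.* Put $R_n(\tau,\kappa)=\sup_{x>0}\{\kappa U_n(x)+\log f_*(\tau+x)\}$. For $s\in(0,1)$ and real $\tau,\tau'$, let $\tau''=\tau+(\tau'-\tau)/(1-s)$. Then $\tau'+sx=s(\tau+x)+(1-s)\tau''$. Log-concavity and Lemma 5(i) give

$$R_n(\tau',\kappa\sqrt s)\ge sR_n(\tau,\kappa)+(1-s)\log f_*(\tau'').\tag{5}$$

Fix $x_0>0$ such that $f_*\ge c$ on $[\tau_1^*-2x_0,\tau_J^*+2x_0]$. By Lemma 5(iii), $R_n\ge U_n(x_0)-C\ge cS_n$. In particular $\log\log n=o(R_n)$.

*A basic identity.* For $\theta\in\Theta_n$, abbreviate $\ell^\pm=\ell^\pm_\theta$ and put

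$$m^\pm=\Delta_1-\ell^\pm\Delta_0=(g_\theta-\ell^\pm)F-(g_{\theta_0}-\ell^\pm)F_X.$$

Then $|m^\pm|\le C(1+|x|)(F+F_X)$. Let $\tau$ be the larger of the last knots of $\theta$ and $\theta_0$, so that $\tau=\tau_J^*+o(1)$. Write $\ell^+-\ell^+_{\theta_0}=\delta p$, where $\delta\ge0$ and $p(\tau+\cdot)$ has a coefficient vector of unit length. Then $\delta\asymp|\ell^+-\ell^+_{\theta_0}|$, and

$$m^+=\delta pF_X\quad\text{on }(\tau,\infty).\tag{6}$$

By Theorem 1, it suffices to prove the upper bounds uniformly over $\theta\in\Theta_n$.

### B.2. Upper bound in Theorem 3

Fix a small $\eta>0$, and let $W(x)=W_{n^{1-\eta}}(x-\tau)$ be given by Lemma 1(i). Put $b=(1+\eta/2)a$. Lemma 3, applied to the multipliers $\omega_{-3}p$ and $\omega_{-3}p\ell^+$, gives $\|\omega_{-3}p\,m^+\|_{0,b}\le n^{-1/2+o(1)}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\Big|\int W\omega_{-3}p\,dm^+\Big|\le n^{(1-\eta)/2+\eta/4-1/2+o(1)}\to0.$$

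The part of this integral over $(-\infty,\tau]$ is bounded, because $W\le1$ there. So (6) gives

$$\delta\int_\tau^\infty W\omega_{-3}p^2f_*\,dx\le C.$$

The density $f_*$ is bounded and unimodal, with $f_*(\tau)\ge c$. Hence $f_*\ge cf_*(\tau+x)$ on $[\tau,\tau+x]$. Lemmas 1(i) and 5(ii) now yield

$$\log(1/\delta)\ge\sup_{x\ge x_0}\{(1-2\eta)U_n(x)+\log f_*(\tau+x)\}-O(\log\log n).$$

Since $U_n$ is nondecreasing, including $x<x_0$ changes the supremum by $O(1)$. By (5), the right side is at least $(1-2\eta)^2R_n-O(\log\log n)$. As $\eta$ is arbitrary, the bound follows. □

### B.3. Upper bound in Theorem 4

Put

$$\varrho=\frac{\log n}{T_n},\qquad\Omega=\frac{\sqrt{T_n\log n}}{40},\qquad\Gamma(z)=\exp\Big(-\frac{z^2\log n}{40\varrho^2}\Big).$$

Since $\rho>1$, we have $\varrho\to\infty$ and $\Omega\asymp S_n=o(\log n)$. Also $\Gamma=e^{-o(\Omega)}$ on bounded real sets, and $\sup_x(1+|x|)^8\Gamma(x)\le(\log n)^C$.

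*Step 1: test functions.* Let $\Pi$ be a polynomial of degree at most four with bounded coefficients, and let $\xi,\xi'\in[0,\Omega]$. The function

$$v(z)=\Pi(z)\Gamma(z)\cos(\xi\sqrt{\tau-z})\cos(\xi'\sqrt{\tau-z})$$

is entire. If $|\operatorname{Im}z|\le\varrho$ and $u=\operatorname{Re}z/\varrho$, then for large $n$,

$$|v(z)|\le|\Pi(z)|\,n^{(1-u^2+2\sqrt{2+|u|})/40}\le|\Pi(z)|\,n^{(5-u^2/2)/40}.$$

Shifting the contour gives $|\varphi_v(t)|\le n^{1/8+o(1)}e^{-\varrho|t|}$. We have $\varrho|t|\ge a|t|^\rho$ for $|t|\le T_n$, and $e^{-\varrho T_n}=1/n$. Thus (4) implies

$$\Big|\int v\,d\Delta_i\Big|\le n^{-1/4},\qquad i=0,1.\tag{7}$$

*Step 2: the outer lines.* Integrate $p\Gamma\cos^2(\Omega\sqrt{\tau-x})$ against $m^+$. The cosine is bounded by one for $x\le\tau$, so (6) and (7) give

$$\delta\int_{(\tau,\infty)}p^2\Gamma\cosh^2(\Omega\sqrt{x-\tau})\,dF_X\le(\log n)^C.\tag{8}$$

Restricting the integral to $[\tau+x_0/2,\tau+x_0]$ shows that $\delta\le e^{-c\Omega}$. The mirror argument bounds the error in $\ell^-$.

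*Step 3: localization.* Now let $\deg\Pi\le3$ and $\xi\in[0,\Omega]$. By (6), (8) and the Cauchy–Schwarz inequality,

$$\int_{(\tau,\infty)}|\Pi|\Gamma\cosh(\xi\sqrt{x-\tau})\,d|m^+|\le\delta^{1/2}(\log n)^C.$$

Combined with (7), this gives

$$\Big|\int_{(-\infty,\tau]}\Pi\Gamma\cos(\xi\sqrt{\tau-x})\,dm^+\Big|\le e^{-c\Omega}.\tag{9}$$

Let $\bar x$ be the midpoint of a bounded segment of $g_{\theta_*}$, and let $\phi(x)=\exp\{-c_1\Omega(x-\bar x)^2\}$. The function $y\mapsto\phi(\tau-y^2)$ is even and entire. On $|\operatorname{Im}y|\le1$, its modulus is at most $\exp\{c_1\Omega(C-(\operatorname{Re}y)^4/2)\}$. For a small fixed $c_1$, a contour shift therefore gives

$$\phi(\tau-y^2)=\int_0^\infty\zeta(\xi)\cos(\xi y)\,d\xi,\qquad|\zeta(\xi)|\le C\min\{1,e^{\Omega/2-\xi}\}.$$

Use (9) for $\xi\le\Omega$, and bound the integral in (9) by $(\log n)^C$ for $\xi>\Omega$. The range $x>\tau$ contributes at most $\delta(\log n)^C$ by (6). We obtain

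$$\Big|\int\Pi\Gamma\phi\,dm^+\Big|\le e^{-c\Omega}.$$

The mirror argument gives the same bound for $m^-$.

*Step 4: the inner lines.* Let $\ell$ and $\ell_0$ be the linear pieces of $g_\theta$ and $g_{\theta_0}$ at $\bar x$. Write $\ell-\ell_0=\delta'p'$, where $\delta'\geq0$ and $p'$ has unit coefficient vector. Let $q=\ell^+-\ell^-$, whose slope is bounded away from zero. We have

$$q(\Delta_1-\ell\Delta_0)=(\ell^+-\ell)m^-+(\ell-\ell^-)m^+.$$

Step 3 thus gives $|\int q^2p'\Gamma\phi\,d(\Delta_1-\ell\Delta_0)|\le e^{-c\Omega}$.

On a fixed neighborhood of $\bar x$, the measure $\Delta_1-\ell\Delta_0$ equals $\delta'p'F_X$. Outside it, $\phi\le e^{-c\Omega}$. Hence

$$\delta'\int_{|x-\bar x|\le\Omega^{-1/2}}(qp')^2\Gamma\phi f_*\,dx\le e^{-c\Omega}.$$

The polynomial $qp'$ has degree at most two and coefficient norm at least $c$. The integral is therefore at least $c\Omega^{-5/2}e^{-o(\Omega)}$, and $\delta'\le e^{-c\Omega}$ with a smaller $c$.

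All lines are thus recovered within $e^{-c\Omega}$. The knots are intersections of adjacent lines whose slopes are separated, so they are recovered at the same rate. □

### B.4. Lower bounds in Theorems 3 and 4

Fix a small $\eta>0$. Take $f=f_*$ for Theorem 3, and $f=(1-\nu/2)f_*+(\nu/2)\pi_0$ for Theorem 4. Write $\tau_1=\tau_1^*$ and $\ell=\ell^-_{\theta_*}$.

*A general construction.* Suppose $\theta'$ has the same first line and first knot as $\theta_*$, and that

$$g_{\theta_*}-\ell=(1+u)(g_{\theta'}-\ell)\quad\text{on }(\tau_1,\infty)$$

for a function $u$ with $\sup|u|\to0$. Put $s=uf/\omega_{-16}$ on $(\tau_1,\infty)$, and suppose that

$$\|s(\tau_1+\cdot)e^{(1+\eta)U_n}\|_2\le1/\log n.\tag{10}$$

We show that $\theta_*$ and $\theta'$ cannot be distinguished.

Apply Lemma 1(ii) with $n^{1+\eta}$, and use Lemma 5(ii). This gives an extension $r$ of $s$ with $\|r\|_2\to0$ and $\|r\|_{0,a}\le n^{-(1+\eta)/2}$. By Hölder's inequality, $\|r\|_{0,b}=o(n^{-1/2})$ for some $b<a$.

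Fix $b'\in(b,a)$. By Lemma 3, the norms $\|\omega_{-16}r\|_{13,b'}$ and $\|\ell\omega_{-16}r\|_{13,b'}$ are $o(n^{-1/2})$. By the Sobolev inequality, so is $\int\omega_{-16}r$. Define

$$h=\omega_{-16}r-\Big(\int\omega_{-16}r\Big)\mathbb I_{(\tau_1-1,\tau_1)}.$$

Then $\int h=0$, $h=uf$ on $(\tau_1,\infty)$, and

$$\int(1+|x|)^{14}|h|\,dx\to0,\qquad\|h\|_{13,b'}+\|\ell h\|_{13,b'}=o(n^{-1/2}).$$

Let $F$ have density $(f+|h|\mathbb I\{x<\tau_1\})/z_n$, where $z_n\to1$ is the normalizing constant, and let $F'=F+h/z_n$. For large $n$, both are probability measures that dominate $(1-\nu)f_*$ and have bounded second moments. By construction $(g_{\theta'}-\ell)F'=(g_{\theta_*}-\ell)F$, so

$$F'-F=h/z_n,\qquad g_{\theta'}F'-g_{\theta_*}F=\ell h/z_n.$$

Lemma 4 gives $\chi^2(P_{\theta',F'},P_{\theta_*,F})=o(1/n)$. For Theorem 4 we have $F\ge c\pi_0$, so the version of that lemma with exactly normal errors also applies. Every test between the two $n$-samples therefore has maximal error probability at least $1/2-o(1)$.

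*Choice of $\theta'$ for Theorem 3.* Divide every $d_j$ by $1+\delta$, so that $u=\delta$. The last slope changes by an amount of order $\delta$, because $\sum_jd_j\ne0$. Let $\kappa=(1+\eta)/(1-\eta)$. A log-concave density has exponentially decaying tails, so $f_*^\eta/\omega_{-16}\in L^2$. The left side of (10) is thus at most

$$C\delta\exp\{(1-\eta)R_n(\tau_1,\kappa)\}.$$

Apply (5) with $s=\kappa^{-2}$, $\tau=\tau_1$ and $\tau'=\tau_J^*$. Under either hypothesis of the theorem $f_*(\tau'')>0$, and so $R_n(\tau_1,\kappa)\le\kappa^2R_n+C$. Hence (10) holds with $\delta=e^{-\kappa^3R_n}$. Since $\delta=o(1/\log n)$, both distributions lie in $\mathcal P_n$. Letting $\eta$ be small proves the bound.

*Choice of $\theta'$ for Theorem 4.* Rotate the second line about the first knot so that its slope changes by $\delta$, and keep all other lines. The second knot moves by $O(\delta)$. The regression function changes only on $[\tau_1,\tau_2^*+O(\delta)]$, where

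$$|g_{\theta'}-g_{\theta_*}|\le C\delta(x-\tau_1),\qquad|g_{\theta'}-\ell|\ge c(x-\tau_1).$$

So we may take $|u|\le C\delta$, with $u=0$ outside this interval. By Lemma 5(iii), (10) holds with $\delta=e^{-CS_n}$ for $C$ large. □

### B.5. Proof of Corollary 1

Here $a=\sigma^2/4$ and $T_n=\sqrt{2\log n}/\sigma$. Put $\lambda=T_n\cot\vartheta$ with $\vartheta\in(0,\pi/2)$. Evaluating (12) below gives

$$x(\lambda)=\frac{\sigma^2T_n}\pi(1-\vartheta\cot\vartheta),\qquad U_n(x(\lambda))=\frac\vartheta\pi\log n+\frac{\lambda x(\lambda)}2.$$

The function $U_n$ is concave, with $U_n'(x(\lambda))=\lambda$. Hence $U_n(x)-x^2/(2\sigma_X^2)$ is maximized where $x(\lambda)=\sigma_X^2\lambda$. This condition reads $\tan\vartheta-\vartheta=\pi\sigma_X^2/\sigma^2$, and the maximum is $(\vartheta/\pi)\log n$.

Since $0\le U_n\le\frac12\log n$, the maximizers are $O(\sqrt{\log n})$. The positions of the knot and of the mean therefore change $R_n$ by only $O(\sqrt{\log n})$. This proves (i).

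Part (ii) follows from Lemma 5(iii). For (iii), take $x=x(0+)=O(\sqrt{\log n})$, where $U_n(x)=\frac12\log n$ and $\log f_*(\tau_1^*+x)=O(\sqrt{\log n})$. □

## Appendix C. Lemmas

**Lemma 2.** *Uniformly over $\mathcal P$, $\|\hat\Phi-\Phi\|=O_p(n^{-1/2}\log n)$.*

*Proof.* For large $n$, both $|\varphi_X(v)|$ and $|\psi(0,v)|$ are at least $1/2$ on $|v|\le1/\log n$. Kotlarski's identity holds there, because $\partial\psi(0,v)/\partial u_1=\varphi_X'(v)\varphi_\epsilon(v)$. Also,

$$\psi((m+1)h,-mh)=\varphi_X(h)\,\varphi_\epsilon((m+1)h)\,\overline{\varphi_\epsilon(mh)}.$$

Hence the population version of (2) telescopes to $\varphi_\epsilon(u)^2=\Phi(2u)$. Assumption SS gives $|\varphi_\epsilon(u)|\le C|\varphi_\epsilon(v)|$ for $0\le v\le u$. So the last display has modulus at least $c|\Phi(2u)|$.

Using $|\operatorname{sgn}z'-\operatorname{sgn}z|\le2|z'-z|/|z|$, we obtain

$$\begin{aligned}|\hat\Phi-\Phi|(2u)\le{}&|\hat\psi-\psi|(u,-u)+C\sum_{m<k}|\hat\psi-\psi|((m+1)h,-mh)\\&+2k|\operatorname{sgn}\hat\varphi_X(h)-\operatorname{sgn}\varphi_X(h)|.\end{aligned}$$

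The event $E_n=\{n^{-1}\sum_j|Y_{j,2}|\le\frac12\log n\}$ has probability tending to one uniformly. On it, $|\hat\psi(0,v)|\ge1/2$ for $|v|\le1/\log n$. The last difference of signs is then at most

$$C\int_0^h\Big\{|\hat\psi-\psi|+\Big|\frac{\partial\hat\psi}{\partial u_1}-\frac{\partial\psi}{\partial u_1}\Big|\Big\}(0,v)\,dv.$$

Each sample average has variance at most $C/n$. Thus $E[|\hat\Phi-\Phi|^2(t)\mathbb I_{E_n}]\le C(1+t^2)(\log n)^2/n$. Integrate against $(1+t^2)^{-2}$. □

**Lemma 3.** *Let $0<b<b'$, and let $j,k\ge0$ be integers. Suppose that $m$ has Fourier transform supported in $[-B,B]$ and that $|m(x)|\le A(1+|x|)^{k-j-1}$. Let $\Delta$ be a finite signed measure with finite $k$-th absolute moment or, if $k=0$, a function in $L^2$. Then*

$$\|m\Delta\|_{j,b'}\le CA\|\Delta\|_{k,b},$$

*where $C$ depends only on $(j,k,b,b',B,\rho)$.*

*Proof.* Replacing $m$ by $x^im$ for $i\le j$ reduces the claim to $j=0$. Choose an even Schwartz function $\zeta$ whose transform equals one near $[-B,B]$ and vanishes outside $[-B-1,B+1]$. Since $m=m*\zeta$,

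$$\varphi_{m\Delta}(t)=\int m(x)\{\zeta*(e^{\mathrm it\cdot}\Delta)\}(x)\,dx.$$

We have $\|m(1+|x|)^{-k}\|_2\le CA$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$|\varphi_{m\Delta}(t)|^2\le CA^2\sum_{i\le k}\int_{|t'-t|\le B+1}|\varphi_\Delta^{(i)}(t')|^2dt'.$$

Multiply by $e^{-2b'|t|^\rho}$, which is at most $Ce^{-2b|t'|^\rho}$ on this range, and integrate over $t$. □

We now define the response in $P_{\theta,F}$. Let $\bar g$ be a multiple of $\omega_1$ with $\bar g(x)\ge2C_g(1+|x|)$. Given $X=x$, draw $V\in\{-1,0,1\}$ and, when $V\ne0$, a real variable $S$. The outcome $(V,S)=(\pm1,s)$ has sub-density

$$\frac{c_0\,\omega_{-6}(s-x)\{\bar g(x)\pm g_\theta(x)\}}{1+|s|}.$$

For small $c_0$, the remaining probability $P(V=0|X=x)$ lies in $[1/2,1]$. It is band-limited in $x$ and does not depend on $\theta$. Set $Z=0$ if $V=0$, and otherwise

$$Z=\frac{V(1+|S|)}{2c_0\int\omega_{-6}}.$$

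Then $E[Z|X=x]=g_\theta(x)$ and $E[Z^2|X=x]\le C(1+x^2)$.

**Lemma 4.** *Let $0<b<a$ and $\int x^2dF\le M$. Suppose that $\Delta_0=F'-F$ and $\Delta_1=g_{\theta'}F'-g_\theta F$ have finite 13th absolute moments. Then*

$$\chi^2(P_{\theta',F'},P_{\theta,F})\le C\big(\|\Delta_0\|_{13,b}^2+\|\Delta_1\|_{13,b}^2\big).$$

*In the normal-type case, the same holds with $N(0,\sigma^2)$ in place of $G$, provided that $F\ge c\pi_0$.*

*Proof.* It suffices to bound the divergence for $(V,S,Y_1,Y_2)$. Fix $b'\in(b,a)$, and put $k(y)=\pi_0(y_1)\pi_0(y_2)$.

For a signed measure $\Delta$, let $p_\Delta(y)=\int f_G(y_1-x)f_G(y_2-x)d\Delta(x)$, where $f_G$ is the density of $G$. Define $q_\Delta$ in the same way from $G_0$. Then $p_\Delta=q_\Delta*\Lambda$, where $\Lambda$ is the two-fold product of the mixture of a point mass at zero and $\pi_0$, with weights $1-\nu$ and $\nu$.

We have $p_\Delta^2\le\{(q_\Delta^2/k)*\Lambda\}(k*\Lambda)$ and $k*\Lambda\le Ck$. Plancherel's theorem gives

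$$\int\frac{p_\Delta^2}k\le C\int\frac{q_\Delta^2}k\le C\sum_{i_1,i_2\le2}\int\big|\partial_1^{i_1}\partial_2^{i_2}\{\varphi_\Delta(t_1+t_2)\varphi_{G_0}(t_1)\varphi_{G_0}(t_2)\}\big|^2dt.$$

All derivatives of $\varphi_{G_0}$ are bounded. The Landau–Kolmogorov interpolation inequality on $[t-1,t+1]$ therefore gives $|\varphi_{G_0}^{(i)}(t)|\le Ce^{-|t|^\rho/\mu'}$ for $i\le2$ and any fixed $\mu'>\mu$. Moreover $|t_1|^\rho+|t_2|^\rho\ge2^{1-\rho}|t_1+t_2|^\rho$. Take $\mu'$ close to $\mu$, and reserve a small part of the exponent for integration over $t_1-t_2$. This yields

$$\int p_\Delta^2/k\le C\|\Delta\|_{5,b'}^2.\tag{11}$$

The measure $F$ gives mass at least $1/2$ to a fixed bounded interval. So the density under $P_{\theta,F}$ is at least $c(1+|s|)^{-7}k(y)$ on $\{V=\pm1,S=s\}$, and at least $ck(y)$ on $\{V=0\}$.

On $\{V=\pm1,S=s\}$, the difference of the two densities is $p_\Delta$ with

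$$\Delta=c_0(1+|s|)^{-1}\omega_{-6}(s-\cdot)(\bar g\Delta_0\pm\Delta_1).$$

The multipliers of $\Delta_0$ and $\Delta_1$ have spectra in a fixed interval and are bounded by $C(1+|s|)^{-7}(1+|x|)^7$. By Lemma 3,

$$\|\Delta\|_{5,b'}\le C(1+|s|)^{-7}(\|\Delta_0\|_{13,b}+\|\Delta_1\|_{13,b}).$$

Insert this in (11), multiply by $(1+|s|)^7$, and integrate over $s$. On $\{V=0\}$, the measure $\Delta$ is $\Delta_0$ times a bounded band-limited function, and the same argument applies.

For exactly normal errors, $Y_1-Y_2$ is independent of $(V,S,\bar Y)$, where $\bar Y=(Y_1+Y_2)/2$, and can be discarded. Integrating over $|x-\bar y|\le1$ gives the same density lower bounds with $k(\bar y)=(1+|\bar y|)^{-10}$. The transform of $p_\Delta$ is now $\varphi_\Delta(t)e^{-at^2}$, so (11) follows directly from Plancherel's theorem. The rest is unchanged. □

For the last lemma, integration by parts and differentiation give

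$$H_n(\lambda)=\frac2\pi\int_0^{T_n}a\rho t^{\rho-1}\arctan\frac t\lambda\,dt,\qquad x(\lambda):=-H_n'(\lambda)=\frac2\pi\int_0^{T_n}\frac{a\rho t^\rho}{t^2+\lambda^2}dt.\tag{12}$$

Thus $H_n$ is decreasing and convex, $U_n(x(\lambda))=H_n(\lambda)+\lambda x(\lambda)$, and $0\le U_n\le\frac12\log n$.

**Lemma 5.** *Let $\rho>1$ and $A_n=\rho T_n\log n/\{\pi(\rho+1)\}$.*

*(i) $U_n(sx)\ge\sqrt s\,U_n(x)$ for $0<s\le1$.*

*(ii) $U_{n^\kappa}\ge\kappa U_n$ for $0<\kappa\le1$, and $U_{n^\kappa}\le\kappa U_n$ for $\kappa\ge1$.*

*(iii) $2\sqrt{A_nx}-2T_nx\le U_n(x)\le2\sqrt{A_nx}$. In particular, $U_n(x)\sim2\sqrt{A_nx}\asymp S_n$ for fixed $x>0$.*

*Proof.* The function $\lambda H_n(\lambda)$ is nondecreasing, so $H_n(\lambda/\sqrt s)\ge\sqrt sH_n(\lambda)$. This gives (i). A change of variables gives $U_{n^\kappa}(x)=\inf_\lambda\{\kappa^{1/\rho}\lambda x+\kappa H_n(\lambda)\}$, which implies (ii).

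For (iii), note that $A_n=\pi^{-1}\int(\frac12\log n-a|t|^\rho)_+dt$. Hence

$$\frac{A_n}\lambda\ge H_n(\lambda)\ge H_n(\lambda+T_n)\ge\frac{A_n(\lambda+T_n)}{(\lambda+T_n)^2+T_n^2}\ge\frac{A_n}{\lambda+2T_n}.$$

Add $\lambda x$ and minimize. Finally, $T_n=o(\sqrt{A_n})$ because $\rho>1$. □

## Appendix D. Proof of Lemma 1

We drop the subscript $n$, and write $D(t)=(\frac12\log n-a|t|^\rho)_+$. Define the outer function

$$\Psi(z)=\exp\Big\{\frac1\pi\int\frac{D(t)}{z-\mathrm it}dt\Big\},\qquad\operatorname{Re}z>0.$$

Both $\Psi$ and $1/\Psi$ are bounded and analytic. Moreover $\Psi(\bar z)=\overline{\Psi(z)}$, and the boundary modulus is $|\Psi(\mathrm it)|=e^{D(t)}$.

The function $t\mapsto\log|\Psi(\lambda+\mathrm it)|$ is the convolution of $D$ with the Poisson kernel. Both are even and nonincreasing in $|t|$, and $D$ has Lipschitz constant $O(\log n)$. Therefore

$$H(\lambda)-C|t|\log n\le\log|\Psi(\lambda+\mathrm it)|\le H(\lambda).\tag{13}$$

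### D.1. Proof of (i)

*Construction.* By the Paley–Wiener theorem, $\Psi(2z)^{1/2}(1+z)^{-2}$ is the Laplace transform of a real function $w_+\in L^2$ that vanishes on the negative half-line. Its Fourier transform has modulus $e^{D(2t)/2}/(1+t^2)$.

Let $w$ be obtained by cutting this transform off at $|t|=T/2$. Since $D(2t)=0$ beyond that point, $|w-w_+|\le1/2$ everywhere. Put $W=w^2$. Then $W\le1$ on $(-\infty,0]$ and $W\ge w_+^2/2-1$.

The function $D$ is concave on $[-T,T]$, so

$$\tfrac12D(2t')+\tfrac12D(2(t-t'))\le D(t)\quad\text{whenever }|t'|,|t-t'|\le T/2.$$

The convolution formula for $\varphi_W$ then gives $|\varphi_W(t)|\le Ce^{D(t)}\mathbb I\{|t|\le T\}$, which is the stated bound.

*Location of the mass.* By Plancherel's theorem and (13), uniformly for $0<\lambda\le2\log n$,

$$\int w_+(y)^2e^{-\lambda y}dy=\frac1{2\pi}\int\frac{|\Psi(\lambda+2\mathrm it)|}{|1+\lambda/2+\mathrm it|^4}dt=e^{H(\lambda)+O(\log\log n)}.\tag{14}$$

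For the lower bound in (14), integrate only over $|t|\le1/\log n$.

By (12), $x(\lambda)$ is continuous and decreasing, while $\lambda^2x(\lambda)$ is increasing and at most $A_n$. Also $cT^{\rho-1}\le x(T)\le x(1)\le CT^{\rho-1}=o(\log n)$.

Take any $x\in[x_0/2,x(1)]$, and write $x=x(\lambda)$. Then $1\le\lambda\le\log n$ for large $n$. Considering $\lambda\le T$ and $\lambda>T$ separately gives

$$\lambda x\ge c\min\{T^{\rho-1},T\},$$

so $\lambda x/\log\log n\to\infty$ uniformly.

Fix $\eta\in(0,1/24)$, and let $Q$ be the probability measure with density proportional to $w_+^2e^{-\lambda y}$. The two monotonicity properties of $x(\cdot)$ give

$$H((1-\eta)\lambda)-H(\lambda)\le\frac{\eta\lambda x}{(1-\eta)^2},\qquad H(\lambda)-H((1+\eta)\lambda)\ge\frac{\eta\lambda x}{(1+\eta)^2}.$$

Apply Markov's inequality to $e^{\pm\eta\lambda y}$, and use (14). With $I(x)=[(1-3\eta)x,(1+3\eta)x]$, we get

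$$Q(I(x)^c)\le\exp\{-\eta^2\lambda x/2+O(\log\log n)\}\to0.$$

It follows that $\int_{I(x)}w_+^2\ge\exp\{H(\lambda)+(1-3\eta)\lambda x-O(\log\log n)\}$. Hence, for large $n$,

$$\int_{I(x)}W\ge e^{(1-4\eta)U(x)}\quad\text{for all }x\in[x_0/2,x(1)].\tag{15}$$

*The factor $p^2$.* Given $x\ge x_0$, put $x'=\min\{x,x(1)\}$. Since $U(x(1))\ge H(1)\sim\frac12\log n$, we have $U(x')\ge(1-o(1))U(x)$.

The intervals $I((1-4\eta)x')$ and $I((1-12\eta)x')$ lie in $[0,x']$ and are at least $2\eta x'$ apart. On one of them, $|p|\ge c/\log n$. Indeed, if $|p_1|\le1/(4\log n)$, then $|p|\ge1/2$ on both. Otherwise the root of $p$ is at distance at least $\eta x'$ from one of them.

Applying (15) to that interval, and using Lemma 5(i), gives

$$\log\int_0^{x'}Wp^2\ge(1-4\eta)(1-12\eta)U(x')-O(\log\log n).$$

Since $U(x')\ge cS_n$ and $\eta$ is arbitrary, (i) follows. □

### D.2. Proof of (ii)

Let $\mathcal O$ be the operator on $L^2(\mathbb R)$ that multiplies $\int e^{-\mathrm ity}v(y)dy$ by $\Psi(\mathrm it)$. It preserves real functions. Both $\mathcal O$ and its inverse preserve $L^2(0,\infty)$, so their adjoints preserve $L^2(-\infty,0)$. Extend $s$ by zero, and define

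$$r=(\mathcal O^*)^{-1}\big[\mathbb I_{(0,\infty)}\mathcal O^*s\big].$$

Then $s-r=(\mathcal O^*)^{-1}[\mathbb I_{(-\infty,0)}\mathcal O^*s]$ vanishes on $(0,\infty)$. Thus $r$ extends $s$.

Since $e^{D(t)}=\max\{1,\sqrt ne^{-a|t|^\rho}\}$, Plancherel's theorem gives

$$\|r\|_2+\sqrt n\|r\|_{0,a}\le C\|\mathcal O^*r\|_2=C\sup_\phi|\langle s,\mathcal O\phi\rangle|,$$

where the supremum is over unit vectors $\phi\in L^2(0,\infty)$.

For such $\phi$, let $v=\mathcal O\phi$. By (13), $\|ve^{-\lambda\cdot}\|_2\le e^{H(\lambda)}$ for every $\lambda>0$. Optimizing over $\lambda$ gives

$$\int_0^x|v|^2\le e^{2U(x)}\quad\text{for all }x>0.$$

The function $U$ is nondecreasing, with values in $[0,\frac12\log n]$. For each integer $m$, the interval $\{m\le U<m+1\}$ therefore contributes at most $e^2$ to $\int|v|^2e^{-2U}$. This integral is thus at most $C\log n$. The Cauchy–Schwarz inequality gives $|\langle s,v\rangle|\le C\sqrt{\log n}\,\|se^U\|_2$, which proves (ii). □

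## References

[1] Butucea, C. and M.-L. Taupin (2008) New M-estimators in semi-parametric regression with errors in variables, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 393-421.

[2] Cai, T. T., Low, M. G. and Y. Xia (2013) Adaptive confidence intervals for regression functions under shape constraints, *Annals of Statistics*, 41, 722-750.

[3] Dembo, A. and O. Zeitouni (1998) *Large Deviations Techniques and Applications*, 2nd ed., Springer.

[4] Donoho, D. L. and R. C. Liu (1991) Geometrizing rates of convergence, II, *Annals of Statistics*, 19, 633-667.

[5] Dym, H. and H. P. McKean (1976) *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press.

[6] Evdokimov, K. (2010) Identification and estimation of a nonparametric panel data model with unobserved heterogeneity, Working paper.

[7] Hausman, J. A., Newey, W. K., Ichimura, H. and J. L. Powell (1991) Identification and estimation of polynomial errors-in-variables models, *Journal of Econometrics*, 50, 273-295.

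[8] Kato, K., Sasaki, Y. and T. Ura (2021) Robust inference in deconvolution, *Quantitative Economics*, 12, 109-142.

[9] Knox, K. T. and B. J. Thompson (1974) Recovery of images from atmospherically degraded short-exposure photographs, *Astrophysical Journal*, 193, L45-L48.

[10] Kotlarski, I. (1967) On characterizing the gamma and the normal distribution, *Pacific Journal of Mathematics*, 20, 69-76.

[11] Küchenhoff, H. and R. J. Carroll (1997) Segmented regression with errors in predictors: semi-parametric and parametric methods, *Statistics in Medicine*, 16, 169-188.

[12] Kurisu, D. and T. Otsu (2022) On the uniform convergence of deconvolution estimators from repeated measurements, *Econometric Theory*, 38, 172-193.

[13] Li, T. (2002) Robust and consistent estimation of nonlinear errors-in-variables models, *Journal of Econometrics*, 110, 1-26.

[14] Li, T. and C. Hsiao (2004) Robust estimation of generalized linear models with measurement errors, *Journal of Econometrics*, 118, 51-65.

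[15] Li, T. and Q. Vuong (1998) Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, 65, 139-165.

[16] Neumann, M. H. (2007) Deconvolution from panel data with unknown error distribution, *Journal of Multivariate Analysis*, 98, 1955-1968.

[17] Polyanskiy, Y., Suresh, A. T. and Y. Wu (2017) Sample complexity of population recovery, *Proceedings of the Conference on Learning Theory*.

[18] Schennach, S. M. (2004) Estimation of nonlinear models with measurement error, *Econometrica*, 72, 33-75.

[19] Taupin, M.-L. (2001) Semi-parametric estimation in the nonlinear structural errors-in-variables model, *Annals of Statistics*, 29, 66-93.
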